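# Why Not in Range?

Claude

*Autonomous unpublished manuscript*

# The Limits of Pseudo-Polynomial Time for Functional Causes of SUM

## ABSTRACT

Meliou, Gatterbauer, Moore and Suciu showed that the responsibility of a tuple for SUM $\ge c$, over one relation of positive integers, can be computed in pseudo-polynomial time. We determine how far this extends when the user asks why the sum misses a *range* of $d$ consecutive integers. Let $n$ be the number of tuples under consideration and $W$ their largest value.

(i) If $d=\Omega(W)$, responsibility can still be computed in pseudo-polynomial time. (ii) Under the Exponential Time Hypothesis (ETH), no guarantee on $d$ of order $o(W)$ suffices, even to decide whether the only missing tuple is a cause. Under the guarantee $d\ge W/K$, ETH forces the exponent of the running time to be at least $K^{1-o(1)}$. Exponent $O(K)$ is attainable when the tuples that move the sum away from the range have total value at most $Kd$. (iii) For equality ($d=1$), deciding causality is $\Sigma_2^P$-complete, and it is NP-complete for unary values. It can be done in time $2^{O(W\log W)}\mathrm{poly}(n)$, and ETH excludes time $2^{O(W^{1-\varepsilon})}\mathrm{poly}(n)$ for every $\varepsilon>0$.

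## 1. INTRODUCTION

A user who is surprised by an aggregate usually had some value in mind: "Why do these entries not add up to the invoice?" or "Why is the total not within ten dollars of the budget?" *Functional causality* [20] answers such questions with a ranked list of tuples. A tuple is a cause if inverting it (inserting or deleting it), together with a *support* of other tuples, changes the outcome, while no part of the support does so alone.

EXAMPLE 1.1 (EXPENSES). *An account lists expenses of 20, 30, 40 and 50. A further expense $t$ of 60 has not been booked. The user asks, "Why is the total 140 and not 110?" Booking $t$ moves the total the wrong way, and yet its absence is a cause: booking $t$ and cancelling $\{40,50\}$ gives 110, and cancelling any subset of $\{40,50\}$ alone does not. The set $\{20,30,40\}$ has the same sum but is not a support, because cancelling 30 already suffices. If the user accepts any total from 100 to 110, then a support can contain neither 30 nor 40, and $t$ is no longer a cause.*

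The framework of [20] allows all six comparison operators, including $=$ and $\ne$. Its complexity results for aggregates concern SUM $\ge c$ and its negation. Causality is NP-complete [20, Thm. 4.6], but responsibility has a pseudo-polynomial algorithm [20, Thm. 4.7], which needs to remember only the sum of a partial support. Example 1.1 shows that the sum is not enough for a range. We show that, under ETH, no other pseudo-polynomial algorithm can handle narrow ranges, and we locate the width at which one exists.

| Width $d$ of the range | Responsibility: upper bound | Causality: lower bound under ETH |
|---|---|---|
| unbounded (a threshold) | pseudo-polynomial [20] | |
| $d\ge W/K$, $K$ fixed | $(n+W)^{K^{O(1)}}$ | exponent $K^{1-o(1)}$ |
| $d\ge M/K$, $K$ fixed | $(n+W)^{O(K)}$ | exponent $K^{1-o(1)}$ |
| $d=1$ | $2^{O(W\log W)}\mathrm{poly}(n)$ | no $2^{O(W^{1-\varepsilon})}\mathrm{poly}(n)$ |

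**Figure 1: Why is SUM not in the range? Here $M$ is the total value of the tuples whose inversion moves the sum away from the range.**

**Summary and outline.** Section 2 specializes functional causes to range conditions. Section 3 gives the lower bounds. Their main ingredient packs a formula with $m$ variables into a single sum of values that are at most $m^{1+o(1)}$. Section 4 gives the algorithms and the resulting boundary of pseudo-polynomial time. Its main ingredient is a structure theorem for multisets whose subset sums have a wide gap. Related work is in Sect. 5, open questions are in Sect. 6, and the proofs are in the appendix.

## 2. CAUSALITY FOR RANGES

**General notions.** As in [20, Sect. 4.2], we are given a universe $T$ of $n$ tuples with values in $\{1,\dots,W\}$, where $W$ is the largest value and values may repeat. The tuples of a relation $R\subseteq T$ are *present*, and the others are *missing*. Let $\omega=\mathrm{SUM}(R)$. The *range* $C$ consists of $d\ge1$ consecutive integers, and $\omega\notin C$. The effect to be explained is SUM $\notin C$.

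Following [20], we treat the aggregate condition as a single gate, so no dissociation is needed. Definitions 2.11 and 2.13 of [20] then read as follows.

DEFINITION 2.1 (FUNCTIONAL CAUSE [20]). *A set $S\subseteq T\setminus\{t\}$ is a* support *for the tuple $t$ if*

*(a) inverting $S\cup\{t\}$ brings the sum into $C$, and*

*(b) there is no $S'\subseteq S$ whose inversion brings the sum into $C$.*

*The tuple $t$ is a* cause *if it has a support. Its* responsibility *is $1/(1+|S|)$ for a smallest support $S$, and 0 if there is none.*

For a missing $t$ this is the WHY NO? question for SUM $\in C$. For a present $t$ it is the WHY SO? question for SUM $\notin C$. Exchanging present and missing tuples and replacing $C$ by $\mathrm{SUM}(T)-C$ turns each into the other, so our results cover both.

**Weights.** Let $w(u)$ be the change in the sum caused by inverting $u$, and let $I=C-\omega$. After negating all weights and $I$ if necessary, $I=[lo,hi]$ with $lo\ge1$. Tuples of negative weight are *backward*, and $M$ is their total value.

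For a set $S$, let $w(S)$ be its total weight. Let $w^+(S)$ and $w^-(S)$ be the total absolute weights of its positive and negative elements, and let $\Sigma(S)=\{w(U):U\subseteq S\}$. Then $S$ is a support iff

$$w(S)+w(t)\in I\qquad\text{and}\qquad \Sigma(S)\cap I=\emptyset. \tag{1}$$

**Intuition.** The difficulty comes from the quantifier over all subsets in (b). If only $S'=S$ were tested, the number $w(S)$ would decide everything. For a threshold the quantifier is harmless, since a support never needs backward tuples. For a range, a support may have to jump over $I$ in every order in which its tuples can be inverted.

## 3. LOWER BOUNDS

### 3.1 Packing a formula into one sum

Call a CNF formula *sparse* if each clause has one to three literals and each variable occurs at most three times. Satisfiability of sparse formulas is NP-complete. By the sparsification lemma [16] and the usual splitting of variables, ETH gives an $\varepsilon_0>0$ such that it cannot be decided in time $O(2^{\varepsilon_0m})$ for formulas with $m$ variables.

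LEMMA 3.1 (PACKING). *There are integers $K_h=2^{h^2+O(h)}$ with the following property. Let $F$ be a sparse formula with $m$ variables, let $h\ge2$, and put*
$$r=3\lceil 3m/2^{h^2}\rceil,\qquad W=K_h\cdot4^r.$$
*For every width $d\le4^r$, one can construct in time $W^{O(1)}$ an instance with largest value $W$ in which $t$ is a cause iff $F$ is satisfiable. The tuple $t$ has value $W$, and it is the only missing and the only backward tuple. All hidden constants are absolute.*

The parameter $h$ trades the size of the values against the relative width of the range. A large $h$ gives values almost linear in $m$. A constant $h$ gives exponentially large values, but allows a range whose width is a constant fraction of them.

### 3.2 Equality

THEOREM 3.2 (EQUALITY). *Consider deciding whether $t$ is a cause when $d=1$. The following hold even if $t$ is the only missing tuple.*

1. *For binary values, the problem is $\Sigma_2^P$-complete.*
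2. *For unary values, it is NP-complete.*
3. *Under ETH, it has no $2^{O(W^{1-\varepsilon})}\mathrm{poly}(n)$ algorithm for any $\varepsilon>0$.*

Thus Theorem 4.7 of [20] does not extend from $\ge$ to $=$ unless P = NP.

COROLLARY 3.3 (AVERAGE). *Parts 1 and 2 also hold for the question why AVG $=c$ is false.*

### 3.3 Wide ranges

THEOREM 3.4 (WIDE RANGES). *Assume ETH. There is a function $g(K)=K/2^{O(\sqrt{\log K})}$ such that, for every sufficiently large fixed $K$, causality cannot be decided in time $O((n+W)^{g(K)})$ on instances with $M=W\le Kd$. This holds even if $t$ is the only missing tuple and $W$ exceeds any prescribed constant.*

## 4. ALGORITHMS

THEOREM 4.1 (UPPER BOUNDS). *The responsibility of a tuple can be computed in each of the following times:*

1. *$(d+1)^{O(M/d)}\,\mathrm{poly}(n,W)$;*
2. *$2^{O(W\log W)}\,\mathrm{poly}(n)$, if $d=1$;*
3. *$(n+W)^{K^{O(1)}}$, if $W\le Kd$ and $K\ge2$.*

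We may assume $lo\le nW$, since otherwise there is no cause. We may also assume $d\le nW$, since shortening $I$ to this width removes only unreachable values. Part 1 therefore gives time $(n+W)^{O(K)}$ for $M\le Kd$. By Theorem 3.4, under ETH this exponent is optimal up to a factor $K^{o(1)}$.

Part 3 makes no assumption on $M$. By (1), the task is to certify that $I$ lies in a gap of $\Sigma(S)$ while remembering little about $S$. How we do this depends on where the gap is.

### 4.1 Gaps near an end

If $I$ is close to the smallest or largest subset sum of $S$, only a few gaps of width $d$ fit between $I$ and that end. We record all of them (Lemma C.4). This already proves part 1.

### 4.2 Gaps in the interior

If $I$ is far from both ends, there can be too many gaps to record. In that case, however, the gap forces almost all weights to lie near the multiples of one number. We state this with $d$ scaled to 1.

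THEOREM 4.2 (GAP STRUCTURE). *Let $K\ge100$ be an integer. Let $X$ be a finite multiset of nonzero reals in $[-K,K]$ with no subset sum in $(0,1]$. Suppose that its positive elements and its negative elements each have total absolute value at least $K^{25}$. Then there is a real $\gamma>0.9$ such that all but at most $K^{23}$ elements of $X$ lie within $K^{-3}$ of $\gamma\mathbb Z$.*

The number of exceptions does not depend on $|X|$. Every other element receives an integer *level*, the index of its nearest multiple of $\gamma$. We write $\ell(U)$ for the total level of a set $U$. The rounding errors of a large set can add up to far more than $\gamma$, but its level still determines on which side of a gap it falls.

LEMMA 4.3 (GAPS ARE LEVEL CUTS). *Let $K\ge100$ be an integer and $\gamma>0.9$. Let each tuple $u$ of a set $G$ have an integer level with $|\ell(u)|\le2K$ and $|w(u)/d-\gamma\ell(u)|\le K^{-3}$. Let $J$ be an interval of $d$ integers disjoint from $\Sigma(G)$. If $U,U'\subseteq G$, $w(U)$ is above $J$, and $\ell(U')\ge\ell(U)$, then $w(U')$ is above $J$.*

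The two ends of a gap are therefore optima of knapsack problems whose item sizes are the levels. Since the levels are small, these optima can be certified by local checks. This gives part 3.

### 4.3 The boundary

COROLLARY 4.4 (BOUNDARY OF PSEUDO-PTIME). *Fix a function $\delta$ and consider the instances with $d\ge\delta(W)$. If $\delta(W)=\Omega(W)$, responsibility can be computed in time $\mathrm{poly}(n,W)$. If $\delta(W)=o(W)$ and ETH holds, causality cannot be decided in time $\mathrm{poly}(n,W)$.*

## 5. RELATED WORK

Our results connect causality in databases with subset sums and interdiction.

**Causality.** Functional causes [20] build on the actual causes of Halpern and Pearl [13] and on the responsibility of Chockler and Halpern [8]. Later work studies causality, responsibility and relevance for conjunctive queries [21, 11, 4]. For aggregates, Hu et al. [14] study deleting at least a given number of answers, which is a threshold question. Sen et al. [22] construct provenance for SUM under all six comparisons. We know of no earlier complexity bounds for functional causes of equality or range conditions.

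For a single gate, $t$ is a functional cause iff it lies in an inclusion-minimal set whose inversion changes the outcome. This is the notion of *feature relevancy* [15]. Our results thus also apply to the rejections of a classifier that tests whether an integer linear score of Boolean features lies in a range.

**Interdiction.** The closest hardness result is due to Caprara, Carvalho, Lodi and Woeginger [7]. They show that knapsack interdiction is $\Sigma_2^P$-complete, and NP-complete in unary. We borrow their idea of an item that completes a forbidden combination to an exact target. Grüne and Wulf [12] prove $\Sigma_2^P$-completeness for subset sum interdiction. Part 1 of Theorem 3.2 is in the same spirit and follows quickly from [3]. What Lemma 3.1 adds is values of almost linear size, and hardness that survives widening the target to a constant fraction of the largest value.

**Subset sums.** Ordinary subset sum has a near-linear pseudo-polynomial algorithm [5], in sharp contrast to part 3 of Theorem 3.2. Recording only the wide gaps of a set of sums is familiar from approximation schemes [17]. Theorem 4.2 resembles the "almost divisors" of dense subset sum (see [6]), but concerns signed real numbers and an approximate divisor. Lemmas C.1–C.3 are standard reordering and exchange arguments [18, 10], and we include their short proofs.

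**Other.** Grouping variables and routing them through a network to bound an exponent is due to Marx [19]. Curticapean et al. [9] use the networks of Beneš [2] for this purpose. Our labels use Behrend's device of appending a squared norm [1].

## 6. CONCLUSIONS AND FUTURE WORK

The pseudo-polynomial bound of [20] extends from thresholds to all ranges of width $\Omega(W)$ and, under ETH, to no guaranteed width $o(W)$. For equality, and for the ratio $M/d$, our exponents are tight under ETH up to subpolynomial factors.

We have not determined the best exponent in terms of $K=W/d$ alone. Under ETH it lies between $K^{1-o(1)}$ and a large fixed power of $K$, which we did not optimize. It is also open whether the negative half of Corollary 4.4 follows from an assumption weaker than ETH.

# APPENDIX

## A. NOMENCLATURE

| | |
|---|---|
| $T,\ R,\ t$ | Tuple universe, present tuples, candidate cause |
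| $n,\ W,\ \omega$ | Size of $T$, largest value, actual sum |
| $C,\ d$ | The range and the number of integers in it |
| $w,\ I=[lo,hi]$ | Signed weights and the range relative to $\omega$ |
| $M$ | Total value of the backward tuples |
| $w^+(S),\ w^-(S)$ | Total absolute weight of the positive and of the negative elements of $S$ |
| $\Sigma(S)$ | Set of weights of subsets of $S$ |
| $\gamma,\ \ell$ | Approximate divisor and levels |

## B. DETAILS SECTION 3

### B.1 Routing

Call the elements of $\{0,\dots,q-1\}^h$ *cells*, and let $(c_1,\dots,c_{2h-1})=(1,2,\dots,h,\dots,2,1)$. A *route* is a sequence of cells $p_0,\dots,p_{2h-1}$ in which $p_{j-1}$ and $p_j$ agree outside coordinate $c_j$.

LEMMA B.1 (ROUTING [2]). *Suppose that each cell is the source of at most $r$ requests and the destination of at most $r$ requests. In polynomial time one can find a route for every request so that, for each $j$, each cell is the $j$-th cell of at most $r$ routes.*

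PROOF. By König's edge-colouring theorem, the requests split into $r$ partial permutations. So assume $r=1$. The case $h=1$ is trivial.

For $h>1$, forget coordinate 1 and join each source to its destination. This bipartite multigraph has degree at most $q$, so it has a proper edge colouring with $q$ colours. The first step of a route sets coordinate 1 to its colour, and the last step sets it to the value in the destination. Each colour class is a partial permutation on the other $h-1$ coordinates and is routed by induction. □

### B.2 The packing lemma

PROOF LEMMA 3.1 (PACKING). Let $q=2^h$, so that there are $2^{h^2}$ cells, and let $D=4^r$.

**Step 1: From clauses to three-term equations.** Spread the variables evenly over the cells, and likewise the at most $3m$ clauses. Each occurrence of a variable is a request from the cell of the variable to the cell of the clause. Route these requests by Lemma B.1.

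A *register* is a pair $(j,p)$ with $0\le j\le2h-1$ and $p$ a cell. A *state* of this register assigns truth values to the at most $r$ occurrences whose route has $p_j=p$. For $j=0$ we require that occurrences of the same variable agree. For $j=2h-1$ we require that the clauses at $p$ are satisfied. Encode the states injectively by integers in $[0,2^r)$ if $j$ is even, and by $2^r$ times such integers if $j$ is odd. Let $Y_u$ be the set of codes of register $u$.

A *link* $e$ joins $u=(j-1,p)$ and $u'=(j,p')$ whenever $p$ and $p'$ agree outside coordinate $c_j$. Let $Y_e$ consist of the numbers $D-y-y'$, where $y\in Y_u$ and $y'\in Y_{u'}$ encode states that agree on their common occurrences. This set is nonempty: every register has a state, and since $h\ge2$, one of the two registers is unrestricted.

Registers and links are called *nodes*, and $\{u,u',e\}$ is the *triple* of $e$. All sets $Y_x$ lie in $[0,D]$. The sum $y+y'$ determines $y$ and $y'$. Hence $F$ is satisfiable iff one can choose $y_x\in Y_x$ for all nodes $x$ so that

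$$y_u+y_{u'}+y_e=D\quad\text{for every triple }\{u,u',e\}. \tag{2}$$

**Step 2: Labels.** Put $c_0=c_{2h}=1$, and write $p[i]$ for coordinate $i$ of $p$.

- The register $(j,p)$ has cell $p$ and *type* $(\mathrm{register},j,p[c_j],p[c_{j+1}])$.
- The link between $(j-1,p)$ and $(j,p')$ has cell $p$ and type $(\mathrm{link},j,p[c_j],p'[c_j])$.

A node is determined by its cell and type. Number the types by integers $\tau\in[0,4hq^2)$. The *label* $\psi(x)$ of a node is the vector
$$(p,\ \|p\|^2,\ \tau,\ \tau^2,\ \tau^3),$$
read as a mixed-radix integer. We use radix $3q$ for the coordinates of $p$, radix $3hq^2$ for $\|p\|^2$, and radix $3(4hq^2)^i$ for $\tau^i$. Adding three labels produces no carries. All labels are less than the product of the radices, which is
$$\Psi=(3q)^h(hq)^{O(1)}=2^{h^2+O(h)}.$$

*Claim. Three nodes, not necessarily distinct, whose labels have the same sum as those of a triple, form that triple.*

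The two vector sums agree. Three power sums determine three numbers, so the types agree. If the link of the triple joins layers $j-1$ and $j$, then each of its three types records coordinate $c_j$ of the cell. Delete this coordinate. The cells of the triple become one and the same vector $z$. The other three cells become vectors $z_i$ with $\sum z_i=3z$ and $\sum\|z_i\|^2=3\|z\|^2$. Hence $\sum\|z_i-z\|^2=0$, which proves the claim.

**Step 3: Costs.** A *point* is a pair $(x,y)$ with $y\in Y_x$. Let $A$ be the number of points, $L$ the number of links, and $\deg x\ge1$ the number of triples containing $x$. Put
$$b=DL-\sum_x \deg x\cdot\min Y_x .$$
Each equation of (2) is solvable on its own, so $b\ge0$.

The largest point of each node costs $b+1$. Any other point $(x,y)$ costs $\deg x\cdot(y^+-y)$, where $y^+$ is the successor of $y$ in $Y_x$. For any choice $(y_x)$, the points $(x,y)$ with $y<y_x$ then have total cost

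$$\sum_x\deg x\,(y_x-\min Y_x)=b+\sum_{\{u,u',e\}}(y_u+y_{u'}+y_e-D). \tag{3}$$

**Step 4: The relation.** Put
$$Z=40D\Psi,\qquad \mu=144Z^2+3ZA+1,\qquad \Gamma=\mu(b+1)-1.$$
The relation $R$ has three kinds of tuples.

- *Point tuples.* For each point $(x,y)$, take copies of the value $2Z+4D\psi(x)+y\in[2Z,2.1Z)$. Take the fewest copies whose total is at least $\mu$ times the cost of the point. The excess is less than $3Z$.
- *Checkers.* For each triple, with label sum $s$, and each integer $z\in[0,D)$, take $\mu(b+1)$ copies of the value $7Z-4Ds-z\in(6.7Z,7Z]$.
- *Fillers.* Take $\mu$ copies each of $12Z$ and $12Z+1$.

The missing tuple $t$ has value $W=13Z$, so $K_h=520\Psi$. The range is
$$C=[\Gamma+W-d+1,\ \Gamma+W].$$
The checkers alone give $\omega>\Gamma+W$, so $t$ is the only backward tuple. All quantities above, including $m$, are $W^{O(1)}$, and so is the construction time.

For $S\subseteq R$, let $\kappa=\mathrm{SUM}(R\setminus S)$. By Definition 2.1, $S$ is a support iff $\kappa+W\in C$ and no $U\subseteq S$ has $\kappa+\mathrm{SUM}(U)\in C$.

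**Step 5: A support gives a solution.** Let $S$ be a support. Then $\kappa\le\Gamma<\mu(b+1)$, and no subset of $S$ has sum $W$. The bound on $\kappa$ shows that $S$ contains a copy of every checker, and that the points with no copy in $S$ have total cost at most $b$.

In particular, the largest point of each node has a copy in $S$. Let $y_x$ be least such that $(x,y_x)$ has one. Then (3) is at most $b$.

Suppose a triple had $z=y_u+y_{u'}+y_e<D$. Copies of its three points, together with its checker for $z$, would form a subset of $S$ with sum $13Z=W$. So every term of the last sum in (3) is nonnegative, and hence zero. This is (2).

**Step 6: A solution gives a support.** Let $(y_x)$ satisfy (2). Keep all copies of the points $(x,y)$ with $y<y_x$. By (3) these points cost exactly $b$, so their total value lies in $[\mu b,\mu b+3ZA]$. The remaining distance to $\Gamma$ lies in $[144Z^2,\mu)$. Every integer that is at least $(12Z)^2$ is a nonnegative integer combination of $12Z$ and $12Z+1$. We can therefore keep fillers so that the kept total is exactly $\Gamma$.

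Let $S$ consist of all other tuples of $R$. Then $\kappa=\Gamma$ and $\kappa+W\in C$. Since $d\le D$, it remains to show that no $U\subseteq S$ has its sum in $(13Z-D,13Z]\subseteq(12.9Z,13Z]$. The value ranges exclude most candidates:

- A filler alone is too small, and a filler with any other tuple is too large.
- Two checkers exceed $13.4Z$.
- Without a checker, at most six point tuples give less than $12.6Z$, and seven give at least $14Z$.
- With one checker, at most two point tuples give less than $11.2Z$, and four give more than $14.7Z$.

So $U$ consists of one checker, with parameters $s$ and $z$, and three point tuples. Let $s'$ be the sum of their labels and $z'\in[0,3D]$ the sum of their $y$-values. Then
$$\mathrm{SUM}(U)-13Z=4D(s'-s)+(z'-z)\in(-D,0].$$
Since $z'-z\in(-D,3D]$, this forces $s'=s$. By the claim, the three points belong to the nodes of the checker's triple. Every point $(x,y)$ with a copy in $S$ has $y\ge y_x$, so $z'\ge D>z$. Thus $\mathrm{SUM}(U)>13Z$, a contradiction. □

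### B.3 Consequences

PROOF THEOREM 3.2 (EQUALITY). Membership in $\Sigma_2^P$ is immediate from (1). For unary values, guess $S$ and compute $\Sigma(S)$ by dynamic programming. This gives membership in NP.

**Parts 2 and 3.** Apply Lemma 3.1 with $d=1$ and $h=\lceil\sqrt{\log_2 3m}\,\rceil$. Then $r=3$ and $W=m\,2^{O(\sqrt{\log m})}$. The reduction is polynomial even with unary output. An algorithm as in part 3 would decide sparse satisfiability in time $2^{o(m)}$.

**Part 1.** The following problem is $\Sigma_2^P$-complete [3]: given nonempty lists of nonnegative integers $(a_i)$ and $(b_j)$ and an integer $z\ge0$, is there an index set $A$ such that $\sum_{i\in A}a_i+\sum_{j\in B}b_j\ne z$ for all index sets $B$?

Let $Q=3+z+2\sum a_i+2\sum b_j$, and let $\alpha_i,\alpha'_i,\beta_j$ be the powers $Q,Q^2,\dots$ in some order. The relation consists of the pairs of tuples
$$\{\alpha_i,\ \alpha_i+a_i\},\qquad\{\alpha'_i,\ \alpha'_i+a_i\},\qquad\{\beta_j,\ \beta_j+b_j\}.$$
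The missing tuple has value $v=z+\sum\alpha_i+\sum\beta_j$. Put $\sigma=\sum(\alpha_i+\alpha'_i+a_i)+\sum(2\beta_j+b_j)$, which exceeds $v$, and let $C=\{\omega-\sigma+v\}$. Then $S$ is a support iff it has sum $\sigma$ and no subset of sum $v$.

There are no carries in base $Q$. A set $S$ of sum $\sigma$ therefore contains one tuple of each $\alpha_i$-pair, one of each $\alpha'_i$-pair, and both tuples of each $\beta_j$-pair. Let $A$ be the set of $i$ for which $S$ contains the second tuple of the $\alpha_i$-pair. Every $A$ arises, by making the opposite choices in the $\alpha'_i$-pairs.

A subset of $S$ with sum $v$ must contain all $\alpha$-tuples of $S$, no $\alpha'$-tuple, and one tuple of each $\beta_j$-pair. It exists iff $\sum_{A}a_i+\sum_Bb_j=z$ for some $B$. □

PROOF COROLLARY 3.3 (AVERAGE). In both reductions, $C=\{c\}$ with $c\ge1$. Add $c+1$ to every value, and insert one new present tuple of value 1. A set of tuples is nonempty with average $c+1$ iff it contains the new tuple and the original values of its other tuples sum to $c$. So no support contains the new tuple, and the supports are unchanged. Membership follows as before, tracking counts along with sums. □

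PROOF THEOREM 3.4 (WIDE RANGES). Let $h$ be largest with $K_h\le K$, and put $k=2^{h^2}$. Since $k\le K<K_{h+1}$, we have $k\ge K/2^{O(\sqrt{\log K})}$.

Apply Lemma 3.1 with $d=4^r$. The instance has $M=W\le Kd$. Moreover, $W$ tends to infinity with $m$, and $\log_2W\le18m/k+6+\log_2K$.

An algorithm with exponent $g\ge1$ thus decides sparse satisfiability in time $O(2^{a g m/k})$, where $a$ is an absolute constant. For large $K$, the choice $g(K)=\varepsilon_0k/a$ is at least 1 and contradicts ETH. □

## C. DETAILS SECTION 4

### C.1 Three standard facts

LEMMA C.1 (ORDERING). *Reals in $[-B,B]$ whose total lies in $[-B,B]$ can be ordered so that all partial sums lie in $[-B,B]$.*

PROOF. Add any element if the current sum is zero, and otherwise an element of the opposite sign. If there is none, the remaining sums move monotonically to the total. □

For integers in $[-\Lambda,\Lambda]$, a *block* is a nonempty multiset of at most $2\Lambda$ of them with sum zero.

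LEMMA C.2 (BLOCKS). *Let $Y$ be a nonempty multiset of integers in $[-\Lambda,\Lambda]$ that contains no block. Then its sum is nonzero, and its positive or its negative elements have total absolute value at most $2\Lambda^2$. Consequently, every zero-sum multiset of such integers splits into blocks.*

PROOF. The multiset $Y$ has no zeros. Draw a positive element when the running sum is at most 0, and a negative element otherwise. The running sums lie in $(-\Lambda,\Lambda]$, so $2\Lambda$ draws would repeat a sum and reveal a block. Hence the required sign runs out earlier, and it has fewer than $2\Lambda$ elements. If $Y$ had sum zero, this could happen only after all of $Y$ was drawn, and $Y$ would be a block. □

To *toggle* an element in a set $U$ is to remove it if it is in $U$ and to add it otherwise.

LEMMA C.3 (LOCAL OPTIMALITY). *Let the tuples of $G$ have arbitrary integer levels in $[-\Lambda,\Lambda]$, and let $U,U'\subseteq G$ with $w(U')<w(U)$. Then at most $2\Lambda$ toggles turn $U$ into a lighter subset of $G$ whose level lies between $\ell(U)$ and $\ell(U')$, inclusive. The same holds with "heavier" if $w(U')>w(U)$.*

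PROOF. Consider the toggles that turn $U$ into $U'$. Add dummy toggles of weight 0, all of level $+1$ or all of level $-1$, so that the level changes sum to zero. Split the level changes into blocks. Some block decreases the weight (in the second case, increases it). Apply its real toggles. □

### C.2 Gap structure

PROOF THEOREM 4.2 (GAP STRUCTURE). Cut $[-K,K]$ into $2K^{12}$ intervals of length $K^{-11}$. Call an element of $X$ *common* if its interval contains at least $K^{10}$ elements. At most $2K^{22}\le K^{23}$ elements are not common, and their total absolute value is at most $K^{24}$. We find $\gamma$ such that all common elements are near $\gamma\mathbb Z$.

Every positive element exceeds 1. The elements in $[-1,0)$ have total absolute value less than $K$, since otherwise adding them one at a time to a positive element would reach $(0,1]$. So there are common elements $a>1$ and $b<-1$.

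A *word* is a finite multiset of common elements, with arbitrary repetition. Its *value* is its sum. We establish three facts.

**(W1)** *No word of length at most $K^{10}$ has its value in $(0.1,0.9]$.*

Replace its letters by distinct elements of the same intervals. This gives a sub-multiset of $X$ and changes the value by at most $1/K$.

**(W2)** *If a word of length at most $K^3$ has value $\epsilon$ with $|\epsilon|\le0.8$, then $|\epsilon|\le K^{-5}$.*

If $\epsilon>K^{-5}$, repeat the word until the value first exceeds $0.1$. If $\epsilon<-K^{-5}$, add copies of the word to $a$ until the value is first at most $0.9$. In both cases at most $K^6$ copies are used and the value lands in $(0.1,0.9]$, contradicting (W1).

**(W3)** *If a word of length at most $K^3$ has its value in $[-K-1,K+1]$, then this value is within $0.1$ of the value of a word of length at most $8K$.*

While the word is longer than $8K$, order it by Lemma C.1 with partial sums in $[-2K,2K]$. Two partial sums differ by at most $1/2$. Delete the letters between them. By (W2), each deletion changes the value by at most $K^{-5}$. The total change never exceeds $K^{-2}$, so Lemma C.1 remains applicable throughout.

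Now let $\gamma$ be the least value above $1/2$ of a word of length at most $8K$. It exists, and (W1) gives $0.9<\gamma\le a\le K$.

Consider a word of length at most $K+1$ with value $z\in[-K,0]$. Let $j$ be the least integer with $z+j\gamma>0.6$. Then $1\le j\le2K$ and $z+j\gamma\le K+1$. Both $z+j\gamma$ and $z+(j-1)\gamma$ are values of words of length at most $K+1+16K^2\le K^3$.

By (W3) and the minimality of $\gamma$, we have $z+j\gamma\ge\gamma-0.1$. Hence $z+(j-1)\gamma\in[-0.1,0.6]$. By (W2), $z$ is within $K^{-5}$ of $\gamma\mathbb Z$.

This covers the negative common elements, including $b$. For a positive common element $x$, there is an $i\le K$ with $x+ib\in[-K,0]$. So $x$ is within $(K+1)K^{-5}\le K^{-3}$ of $\gamma\mathbb Z$. □

PROOF LEMMA 4.3 (GAPS ARE LEVEL CUTS). Let $\Lambda=2K$. Take a counterexample in which the fewest toggles turn $U$ into $U'$. Clearly $U\ne U'$.

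Suppose that the level changes of these toggles contain a block. Applying it to $U$ preserves the level and changes the weight by at most $4K\cdot K^{-3}d\le d$. The new weight cannot lie in $J$, and crossing $J$ requires a change of at least $d+1$. So it is still above $J$, and we have a counterexample with fewer toggles.

Hence there is no block. Let $p$ be the total of the positive level changes, and $p'$ the total absolute value of the negative ones. We have $p\ge p'$, so Lemma C.2 gives $p-p'\ge1$ and $p'\le8K^2$. No level change is zero, so there are at most $p+p'$ toggles. Therefore
$$\frac{w(U')-w(U)}{d}\ \ge\ \gamma(p-p')-\frac{p+p'}{K^{3}}\ =\ (\gamma-K^{-3})(p-p')-\frac{2p'}{K^3}\ \ge\ 0.89-\frac{16}{K}\ >\ 0 .$$
So $w(U')$ is above $J$, a contradiction. □

### C.3 The algorithms

A *scan* reads the tuples of $T\setminus\{t\}$ in a fixed order. For each tuple it guesses whether the tuple belongs to $S$, possibly makes further guesses, and updates a state. Acceptance depends on the final state. A scan is *sound* if it accepts only supports.

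A smallest accepted set can be found as a shortest path in the layered graph of states. For each scan below, transitions and acceptance can be computed in time polynomial in the stated bound on the number of states. Every scan stores $w^+(S)$ and $w^-(S)$ and checks that $w(S)+w(t)\in I$. We describe only how it verifies that $\Sigma(S)\cap I=\emptyset$.

LEMMA C.4 (GAPS NEAR AN END). *For every integer $H\ge0$ there is a sound scan with $(d+1)^{O(H/d)}\mathrm{poly}(n,W)$ states that accepts every support $S$ with*
$$\min\{w^+(S)-lo,\ \ w^-(S)+hi\}\le H. \tag{4}$$

PROOF. Let $\Sigma'$ be the set of subset sums of the absolute weights in $S$, and let $B=\Sigma'+\{0,\dots,d-1\}$. We have
$$\Sigma(S)=w^+(S)-\Sigma'=\Sigma'-w^-(S).$$
So each of the two numbers in (4) lies in $B$ iff $\Sigma(S)$ meets $I$.

The scan stores $B\cap[0,H]$. Selecting a tuple $u$ replaces $B$ by $B\cup(B+|w(u)|)$, which can be carried out on the stored part. The scan checks that one of the two numbers is at most $H$ and is not in $B$.

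The set $B$ is a union of intervals of $d$ integers. It therefore meets any $d$ consecutive integers in the union of a prefix and a suffix. So there are at most $(d+1)^{2(H/d+1)}$ possible stored sets. □

PROOF THEOREM 4.1 (UPPER BOUNDS).

**Part 1.** Every support satisfies $w^+(S)-w^-(S)+w(t)\le hi$. Hence
$$w^+(S)-lo\le w^-(S)-w(t)+d-1<M+d.$$
Apply Lemma C.4 with $H=M+d$.

**Part 2.** Suppose that $d=1$ and $w(S)+w(t)=lo$. Taking complements in $S$, we have $lo\in\Sigma(S)$ iff $-w(t)\in\Sigma(S)$.

Order an inclusion-minimal subset of weight $-w(t)$ by Lemma C.1. Its partial sums are distinct integers in $[-W,W]$, so it has at most $2W$ elements. The scan therefore only needs the multiplicity of each weight in $S$, truncated at $2W$. There are $(2W+1)^{2W}$ possibilities.

**Part 3.** We may assume that $K\ge100$ is an integer. Put $\Lambda=2K$ and $H=K^{26}d$. Lemma C.4 handles the supports that satisfy (4), with $(n+W)^{K^{O(1)}}$ states. We give a second sound scan that accepts all other supports, and return the smaller of the two optima.

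*The scan.* It assigns each selected tuple to one of two sets $E$ and $G$. It allows at most $K^{23}$ tuples in $E$ and stores their weights. For each tuple of $G$, it guesses a level in $[-\Lambda,\Lambda]$ and the tuple's membership in *reference sets* $U_i^-,U_i^+\subseteq G$, for $1\le i\le K^{24}+2$.

For each reference set, the scan stores its weight, its level and a table. For every $j\le2\Lambda$ and every level change in $[-2\Lambda^2,2\Lambda^2]$, the table holds the least and greatest weight change attainable by toggling $j$ distinct tuples of $G$ read so far, if there is any. The tables are updated by the usual knapsack recurrence.

At the end, the scan checks two conditions.

- **(C1)** For each $i$ there is an integer $\theta_i$ with $\ell(U_i^-)<\theta_i\le\ell(U_i^+)$ such that no $2\Lambda$ or fewer toggles turn $U_i^+$ into a lighter set of level at least $\theta_i$, or turn $U_i^-$ into a heavier set of level below $\theta_i$.
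- **(C2)** For each $E'\subseteq E$ there is an $i$ such that $I-w(E')$ lies in the open interval $(w(U_i^-),w(U_i^+))$.

A state consists of $K^{O(1)}$ integers of absolute value $O(nKW)$. So there are $(n+W)^{K^{O(1)}}$ states.

*Soundness.* By (C1) and Lemma C.3, $U_i^+$ is a lightest subset of $G$ with level at least $\theta_i$, and $U_i^-$ is a heaviest subset with level below $\theta_i$. So no element of $\Sigma(G)$ lies in $(w(U_i^-),w(U_i^+))$. By (C2), $\Sigma(S)$ misses $I$. This argument holds whatever levels were guessed.

*Completeness.* Let $S$ be a support that violates (4). Let $U_0$ be a heaviest subset of $S$ with weight below $I$. It exists because $lo\ge1$. Since $w(U_0)<w^+(S)$, some toggle increases its weight, and the result must be above $I$. Hence $hi-W<w(U_0)<lo$.

Let $X$ consist of the numbers $w(u)/d$ for $u\in S\setminus U_0$ and $-w(u)/d$ for $u\in U_0$. The subset sums of $X$ form the set $(\Sigma(S)-w(U_0))/d$, which misses $(0,1]$. The positive elements of $X$ have total $(w^+(S)-w(U_0))/d$, and the negative elements have total absolute value $(w^-(S)+w(U_0))/d$. Both exceed $K^{26}-K$.

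Apply Theorem 4.2. Let $E$ be the set of exceptions and $G=S\setminus E$. Distance to $\gamma\mathbb Z$ does not depend on sign, so the tuples of $G$ have levels as in Lemma 4.3. These lie in $[-\Lambda,\Lambda]$ because $\gamma>0.9$.

The total absolute weight of $E$ is at most $K^{24}d$. For each $E'\subseteq E$, the interval $I-w(E')$ misses $\Sigma(G)$. Since (4) fails, it lies between the least and greatest elements of $\Sigma(G)$. So it lies in a gap between two consecutive elements of $\Sigma(G)$, and this gap has length greater than $d$. The numbers $lo-w(E')$ all lie in an interval of length $K^{24}d$, so at most $K^{24}+2$ different gaps occur.

For the $i$-th gap, let $U_i^-$ and $U_i^+$ attain its lower and upper ends, repeating a gap if there are fewer. Let $\theta_i$ be the least level of a subset of $G$ above this gap. By Lemma 4.3, the subsets above the gap are exactly those of level at least $\theta_i$. So (C1) and (C2) hold, and the scan accepts $S$. □

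PROOF COROLLARY 4.4 (BOUNDARY OF PSEUDO-PTIME). If $\delta(W)=\Omega(W)$, then $W/d$ is bounded on the given instances, and part 3 of Theorem 4.1 applies.

Suppose that $\delta(W)=o(W)$ and that some algorithm runs in time $O((n+W)^a)$. Fix a large $K$ with $g(K)\ge a$. Every instance with $W\le Kd$ and sufficiently large $W$ satisfies $d\ge\delta(W)$. So the algorithm solves these instances, which contradicts Theorem 3.4. □
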